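\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumerate,algorithm}
\usepackage[textwidth=15cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\rk}{\operatorname{rk}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Aut}{\operatorname{Aut}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\nm}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\lto}{\rightsquigarrow}

\title{Dimension-Free Linear Convergence of Alternating Projections for Nonnegative Low Rank Approximation of Random Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

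\begin{document}
\maketitle

\begin{abstract}
We analyze alternating projections for the nonnegative rank $r$ approximation of an $n\times n$ matrix with independent identically distributed nonnegative entries of finite variance, where $r/n\to\alpha\in(0,1)$. This standard test problem has no spectral gap and lies far outside the range of local convergence theory. We determine the exact limit, as $n\to\infty$, of every iterate of the classical method and of the tangent space method of Song and Ng. For every $\alpha$, the classical method and a safeguarded tangent space method converge linearly, with a bound on the rate that depends on $\alpha$ alone. They therefore reach any fixed relative tolerance $\delta$ in $O_\alpha(\log(1/\delta))$ iterations, with probability tending to one. For small $\alpha$ and a finite fourth moment, no safeguard is needed. In that case, up to errors $e^{-c/\alpha}$, the rate equals $(1-\alpha)^2$, the two methods produce the same iterates, and these iterates agree with the global minimizer. The proof uses a Hilbert space of series-parallel diagrams on which both entrywise and spectral projections act.
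\end{abstract}

\noindent AMS subject classifications. 65F55, 60B20, 46L54, 90C26.

\section{Introduction}

Let $\cM_1$ be the set of real $n\times n$ matrices of rank at most $r$, let $\cM_2$ be the set of entrywise nonnegative matrices, and let $\cM=\cM_1\cap\cM_2$. We write $\pi_1$, $\pi_2$ and $\pi$ for nearest point maps onto these sets in the Frobenius norm. Nonnegative low rank matrix approximation asks for
\[
\pi(A)\in\underset{X\in\cM}{\operatorname{argmin}}\ \|A-X\|_F ,\qquad A\in\cM_2 .
\]
The problem is NP-hard already for $r=2$, where it coincides with nonnegative matrix factorization \cite{vandaele}. Song and Ng treated it by alternating projections (AP) in \cite{sn1}. In \cite{sn2} they introduced the cheaper tangent space-based alternating projection (TAP) method; see also \cite{snj}, and \cite{mb,wu} for later variants and applications.

The linear convergence theory for these methods is local. It goes back to Lewis and Malick \cite{lm} for transversal manifolds, Lewis, Luke and Malick \cite{llm} for nonsmooth sets, and Andersson and Carlsson \cite{ac} for nontangential manifolds. Inexact projections are treated in \cite{sn2,snj,bud}, and finer properties of the limit and acceleration in \cite{chh,zc}. These results require a starting point sufficiently near the intersection, and express the rate through an angle at an unknown intersection point.

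The first experiment of \cite{sn2} is of a different kind. There $A$ has independent uniform entries, and $r/n$ is fixed while $n$ grows. The reported residuals depend essentially on $r/n$ only, TAP and AP agree to four digits, and the running time tends to decrease as $r$ increases. Local theory does not account for these observations. The truncation $\pi_1(A)$ is at distance of order $n$ from $\cM$, whereas the singular points of $\cM_1$ lie within $O(\sqrt n)$ of it. Moreover, the cut after the $r$th singular value of $A$ falls inside the bulk of the spectrum.

This paper gives a convergence theory for that regime. Let the entries of $A$ be independent copies of a nonconstant nonnegative random variable of finite variance, let $r/n\to\alpha\in(0,1)$, and let $N_k$ be the negative part of the $k$th low rank iterate. We prove three results.
\begin{enumerate}[(1)]
\item Every iterate of AP and of TAP has a deterministic limit as $n\to\infty$, given by an explicit recursion (Theorem \ref{thm:limit}).
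\item For every $\alpha$ and every entry distribution, AP satisfies
\[
\|N_{k+1}\|_F\le\Big(1-\frac{\alpha^3}{1000\log(e/\alpha)}\Big)\|N_k\|_F ,
\]
and the distance to $\cM$ decays at the same rate. So does TAP with a safeguard that needs no large singular value decomposition (Theorem \ref{thm:rate}).
\item For small $\alpha$ and a finite fourth moment, both AP and the unmodified TAP have rate $(1-\alpha)^2$, the relative codimension of $\cM_1$, up to an exponentially small error. To the same accuracy they agree with each other and with $\pi(A)$, and their residual has a closed form (Theorem \ref{thm:sharp}).
\end{enumerate}
In all three results, $k$ is arbitrary but fixed while $n\to\infty$. This is the order of limits that describes a run with a fixed relative stopping tolerance.

The difficulty is that one projection is simple in terms of entries and the other in terms of singular values. We construct a single Hilbert space that is both a space of functions of Gaussian variables and, apart from the constants, a space of functions of free semicircular operators. In this space a nonnegative element either has a substantial mean or is nearly semicircular. In neither case can it be almost normal to $\cM_1$, and this gives a uniform angle along the whole trajectory.

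Several ingredients come from elsewhere. Exact limits of this type are known as state evolution for iterations on vectors \cite{bm}. Our diagram matrices are graph matrices in the sense of \cite{amp}; see also \cite{male}. Their use is modelled on the work of Jones and Pesenti \cite{jp}, where tree diagrams describe vector iterations. That an entrywise nonlinearity acts on the spectrum like a linear map plus independent noise was found for other matrix models in \cite{pw,bp,sw}. Here the nonlinearity is applied repeatedly to spectral functions of its own earlier outputs. The commutator argument that excludes ties in the truncation follows the regularity method of \cite{cs,msw}.

Section \ref{sec:methods} describes the methods and the limit space. Section \ref{sec:conv} contains the theorems and their proofs. Section \ref{sec:num} compares our formulas with the published experiments, and Section \ref{sec:concl} lists what remains open.

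\section{The Projection Methods and Their Limit Space}\label{sec:methods}

\subsection{Preliminaries}

We fix $\alpha\in(0,1)$ and assume $r/n\to\alpha$. The entries of $A$ are independent copies of a nonconstant random variable $\xi\ge0$ of finite variance. All methods below commute with positive scaling, so we take $\operatorname{Var}\xi=1$. Put $\mu=\E\xi>0$ and $z=\xi-\mu$.

For a matrix $M$, let $M_+=\pi_2(M)$ be its entrywise positive part and let $M_-=M_+-M$. We write $\|M\|_\op$ for the spectral norm, $\nm{M}=\|M\|_F/n$, and $\nu_M$ for the empirical law of the singular values of $M/\sqrt n$. Thus $\nm M^2=\int s^2d\nu_M$. The all-ones matrix is $J$. ``With high probability'' means with probability tending to one as $n\to\infty$. Limits and $o(\cdot)$ terms involving random quantities are understood in probability.

\subsection{Alternating Projections and Tangent Spaces}

Each method starts from $X_0=\pi_1(A)$. Given $X_k\in\cM_1$, take a singular value decomposition $X_k=U_k\Sigma_kV_k^T$ in which $U_k$ and $V_k$ have $r$ orthonormal columns. Ties are broken by any fixed measurable rule. Put
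\[
P_k=U_kU_k^T,\qquad Q_k=V_kV_k^T,\qquad N_k=(X_k)_-,\qquad Y_k=\pi_2(X_k)=X_k+N_k .
\]
For a projection $P$ we write $P^\perp=I-P$. There are three kinds of step:
\[
\text{(A)}\ \ X_{k+1}=\pi_1(Y_k),\qquad
\text{(T)}\ \ X_{k+1}=\pi_1(Y_k-P_k^\perp Y_kQ_k^\perp),\qquad
\text{(R)}\ \ X_{k+1}=Y_kQ_k .
\]
AP always uses (A). TAP \cite{sn2,snj} always uses (T), which first projects onto the tangent space at $X_k$ and then needs only a singular value decomposition of order at most $2r$. Step (R) uses the product $Y_kV_k$, which (T) computes anyway. It serves as the safeguard in the following method.

\begin{algorithm}[h]
\caption{Safeguarded TAP (STAP)}
\textbf{Input:} a nonnegative matrix $A$, a rank $r$ and a tolerance $\delta\in(0,1)$.\\
1: $X_0=\pi_1(A)$;\\
2: \textbf{for} $k=0,1,\dots$ until $\|N_k\|_F\le\delta\|A\|_F$\\
3: \quad let $X_{k+1}$ be the result of (T) or of (R), whichever is closer to $Y_k$;\\
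4: \textbf{end}\\
\textbf{Output:} $X_k$.
\end{algorithm}

All three steps have the form
\begin{equation}\label{eq:step}
X_{k+1}=\pi_1(X_k+N_k-E_kN_k\tilde E_k),\qquad (E_k,\tilde E_k)=(0,0),\ (P_k^\perp,Q_k^\perp)\ \text{or}\ (I,Q_k^\perp).
\end{equation}
The argument of $\pi_1$ is within $\|N_k\|_F$ of $X_k\in\cM_1$. Also $A\ge0$. Hence
\begin{equation}\label{eq:move}
\|X_{k+1}-X_k\|_F\le2\|N_k\|_F,\qquad \|N_0\|_F\le\|A-X_0\|_F\le\|A-\pi(A)\|_F .
\end{equation}
Since $Y_k\ge0$ and $Y_kQ_k\in\cM_1$, both AP and STAP satisfy
\begin{equation}\label{eq:decrease}
\|N_{k+1}\|_F\le\|Y_k-X_{k+1}\|_F\le\|Y_k-Y_kQ_k\|_F=\|N_kQ_k^\perp\|_F .
\end{equation}

\subsection{Series-Parallel Diagrams}

Let $\varphi_0=1,\varphi_1,\dots$ be the orthonormal polynomials in $\arctan\xi$, regarded as functions of $\xi$. The list is finite if $\xi$ takes finitely many values. These functions are bounded and form a basis of the square integrable functions of $\xi$. Each product $\varphi_a\varphi_b$ is a finite combination of them, with constant term $\delta_{ab}$.

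A \emph{diagram} $G$ is a finite simple bipartite graph with row vertices and column vertices, a label $a\ge1$ on each edge, and an ordered pair of distinct vertices called roots. Isomorphisms preserve all these data, and we identify isomorphic diagrams. If $G$ has $v$ vertices besides the roots, we define the matrix $Z^G$ by
\[
Z^G_{ij}=n^{-v/2}\sum_{\iota}\ \prod_{\text{edges }(p,q)}\varphi_{a(p,q)}\big(A_{\iota(p)\iota(q)}\big).
\]
Here $p$ is the row end of the edge. The sum is over the maps $\iota$ from the vertices to $\{1,\dots,n\}$ that send the roots to $i$ and $j$ and are injective on the row vertices and on the column vertices.

The following classes are defined by simultaneous recursion. In a bundle or a bridge, the first root is a row vertex and the second is a column vertex.
\begin{itemize}
\item A \emph{bundle} is obtained by gluing at their roots finitely many bridges and at most one single edge. A \emph{block} is a bundle that is neither empty nor one bridge alone. In particular, a single edge is a block.
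\item A \emph{chain} $[B_1,\dots,B_\ell]$ is obtained by laying blocks end to end, gluing consecutive blocks at a root of the same type. Its roots are the two free ends. It has two versions, according to whether it starts at the row root or the column root of $B_1$. A \emph{bridge} is a chain of odd length $\ell\ge3$ that starts at a row vertex.
\end{itemize}
By induction on the number of edges, these diagrams have three properties.
\begin{enumerate}[(D1)]
\item Every vertex of a block or chain lies on a simple path between the roots.
\item A block stays connected when any one vertex is removed.
\item A bridge stays connected when both roots are removed.
\end{enumerate}
Indeed, both gluing operations preserve (D1). Property (D2) follows from (D1), because a block other than an edge has at least two parallel pieces. Property (D3) follows from (D2). Consequently a bundle determines its bridges, and a chain determines its blocks.

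\subsection{The Limit Space}

Take standard Gaussian variables $g_S$, one for each bridge $S$, independent of each other and of $\xi$. Let $\cH$ be the real Hilbert space of square integrable functions of $\xi$ and the $g_S$, with norm $\|f\|=(\E f^2)^{1/2}$. Suppose that a bundle $G$ contains $k_S$ copies of each bridge $S$ and an edge of label $a$ between its roots, with $a=0$ if there is no such edge. Put
\[
h_G=\varphi_a(\xi)\prod_S|\Aut S|^{k_S/2}\,\mathrm{He}_{k_S}(g_S),
\]
where $\mathrm{He}_k$ is the monic Hermite polynomial. The $h_G$ form an orthogonal basis of $\cH$, and $\|h_G\|^2=|\Aut G|$. Their finite span $\cH_0$ is the algebra of polynomials in $\arctan\xi$ and the $g_S$. We extend $h_G\mapsto Z^G$ linearly to a map $f\mapsto Z^f$ on $\cH_0$. The constant $1$ is sent to $J$.

Sorting bundles into the empty bundle, the blocks and the bridges gives
\begin{equation}\label{eq:split}
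\cH=\R\oplus\cC\oplus\cG .
\end{equation}
The space $\cG$ is the closed span of the $g_S$, so its elements are centered, jointly Gaussian and independent of $\xi$. Note that $z\in\cC$. We write $f^\circ=f-\E f$.

There is a second description of $\cH$. Let $\cF=\R\Omega\oplus\bigoplus_{\ell\ge1}\cC^{\otimes\ell}$ be the full Fock space over $\cC$. The automorphism group of a chain is the product of those of its blocks. Hence
\[
h_{[B_1,\dots,B_\ell]}\longmapsto h_{B_1}\otimes\cdots\otimes h_{B_\ell}
\]
identifies $\cC\oplus\cG$ isometrically with the odd part of $\cF$. The space $\cG$ corresponds to the odd words of length at least three. Each $c\in\cC$ acts on $\cF$ as the self-adjoint operator
\begin{equation}\label{eq:fock}
\Omega\mapsto c,\qquad c_1\otimes\cdots\otimes c_\ell\mapsto c\otimes c_1\otimes\cdots\otimes c_\ell+\langle c,c_1\rangle\,c_2\otimes\cdots\otimes c_\ell .
\end{equation}
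For a subspace $\cC'\subseteq\cC$, let $\cA(\cC')$ be the weakly closed unital algebra generated by these operators with $c\in\cC'$. Put $\cA=\cA(\cC)$.

We use the following standard facts \cite{vdn}. The functional $\tau(x)=\langle x\Omega,\Omega\rangle$ is a faithful trace on $\cA$. The map $x\mapsto x\Omega$ embeds $\cA$ densely in $\cF$, with $\|x\|^2=\tau(x^*x)$. Under this map, polynomials in the operators $h_B$ correspond to finite combinations of words, and the adjoint reverses words. The operator $c\in\cC$ has the semicircle law of variance $\|c\|^2$, so $\|c\|_\op=2\|c\|$.

We identify $x$ with $x\Omega$. An odd element of $\cA$ is then both an operator and a centered random variable. \emph{Positive and negative parts always refer to the random variable. From Section \ref{sec:spectral} on, products always refer to the operator.} Left and right multiplication by elements of $\cA$ extend to $\cF$ by continuity.

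For $x\in\cA$, let $\nu_x$ be the law of $|x|=(x^*x)^{1/2}$ under $\tau$, and let $\rk x=\nu_x((0,\infty))$. The left and right supports of $x$ are the projections onto the closed ranges of $x$ and $x^*$. Both have trace $\rk x$, and they are even when $x$ is odd. If $\nu_x$ has no atom in $(0,\infty)$ and $\rk x\ge\alpha$, we choose $s\ge0$ with $\nu_x((s,\infty))=\alpha$ and define the truncation
\[
[x]_\alpha=x\,\mathbf 1(|x|>s).
\]

Finally, let $M$ be a sequence of random $n\times n$ matrices and let $f\in\cH$. We write $M\lto f$ if for every $\epsilon>0$ there is $f'\in\cH_0$ with
\[
\|f-f'\|\le\epsilon\qquad\text{and}\qquad\limsup_{n\to\infty}\mathbb P\big(\nm{M-Z^{f'}}>\epsilon\big)\le\epsilon .
\]

\section{The Convergence Analysis}\label{sec:conv}

\subsection{The Projection onto Nonnegative Matrices}

\begin{lemma}\label{lem:moments}
For $f_1,\dots,f_m\in\cH_0$,
\[
\E\prod_{t=1}^m Z^{f_t}_{11}\to\E\prod_{t=1}^m f_t
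\qquad\text{and}\qquad
n^{-2}\langle Z^{f_1},Z^{f_2}\rangle\to\langle f_1,f_2\rangle .
\]
\end{lemma}

\begin{proof}
By linearity, let $f_t=h_{G_t}$ for bundles $G_t$ having $v$ nonroot vertices in total. Expand the product and group the terms by the pattern of coincidences among the indices. A term has zero expectation unless each entry of $A$ in it occurs at least twice. No entry occurs twice within one diagram, so each nonroot vertex must coincide with a vertex of another diagram. There are then at most $v/2$ free indices. Because of the factor $n^{-v/2}$, only the patterns that match the nonroot vertices in pairs survive in the limit.

If two vertices are matched, each edge at one coincides with exactly one edge at the other. By orthonormality the labels agree, and the pair of edges contributes the factor $1$. By (D3), the matching therefore maps each bridge isomorphically onto a bridge of another diagram. The edges between the roots involve only $A_{11}$, which occurs nowhere else. So the limit is $\E\prod_t\varphi_{a_t}(\xi)$ times a sum over the pairings of bridges from different diagrams, with each pair weighted by its number of isomorphisms. By Wick's formula for products of Hermite polynomials \cite[Chapter 3]{janson}, this equals $\E\prod_th_{G_t}$.

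The first assertion shows that $Z^{f_1}_{11}Z^{f_2}_{11}-Z^{f_1f_2}_{11}\to0$ in mean square, and the same holds at every position by symmetry. For the second assertion it thus suffices to show that the average entry of $Z^G$ tends to zero for a nonempty bundle $G$ with $v$ nonroot vertices. This average is $n^{-2-v/2}$ times a sum of at most $n^{v+2}$ bounded centered terms, each correlated with $O(1)$ others. Its second moment is $O(n^{-2})$.
\end{proof}

It follows that the relation $\lto$ is linear, is stable under approximation, and preserves inner products:
\begin{equation}\label{eq:inner}
M\lto f,\quad M'\lto f'\qquad\Longrightarrow\qquad n^{-2}\langle M,M'\rangle\to\langle f,f'\rangle .
\end{equation}
Clearly $J\lto1$. Expanding $\xi$ in the $\varphi_a$ gives $A\lto\xi$.

\begin{lemma}\label{lem:entry}
Let $\psi:\R\to\R$ be Lipschitz and act entrywise. If $M\lto f$, then $\psi(M)\lto\psi(f)$. In particular, $M_-\lto f_-$.
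\end{lemma}

\begin{proof}
By approximation we may take $M=Z^f$ and $f=F(\zeta)$, where $F$ is a polynomial and $\zeta=(\arctan\xi,g_{S_1},\dots,g_{S_m})$. Let $\zeta_n$ be the vector of $(1,1)$ entries of the matrices associated with the coordinates of $\zeta$. By Lemma \ref{lem:moments}, $Z_{11}^{F'(\zeta)}-F'(\zeta_n)\to0$ in mean square for every polynomial $F'$. Also $\zeta_n\to\zeta$ in moments, hence in law, since $\zeta$ is determined by its moments. Therefore
\[
\E\nm{\psi(Z^f)-Z^{F'(\zeta)}}^2\to\|\psi(f)-F'(\zeta)\|^2 .
\]
The right side is arbitrarily small for a suitable $F'$.
\end{proof}

\subsection{The Projections onto Low Rank Matrices and Tangent Spaces}\label{sec:spectral}

The next lemma shows that matrix multiplication follows the rule \eqref{eq:fock}. The empty chain is assigned the matrix $\sqrt n\,I$.

\begin{lemma}\label{lem:series}
Let $[B,B_1,\dots,B_\ell]$, $\ell\ge1$, be a chain of either version, and give its subchains the induced versions. Then
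\[
n^{-1/2}Z^{[B]}Z^{[B_1,\dots,B_\ell]}=Z^{[B,B_1,\dots,B_\ell]}+\langle h_B,h_{B_1}\rangle Z^{[B_2,\dots,B_\ell]}+\Delta,\qquad \E\nm\Delta^2\to0 .
\]
\end{lemma}

\begin{proof}
Let $C=[B_1,\dots,B_\ell]$, and let $w$ be the vertex where $B$ meets $C$. Let $v$ be the number of nonroot vertices of the whole chain. The entries of the left side are $n^{-v/2}$ times sums over indexings that are injective on $B$ and on $C$ separately. Split these sums according to the identifications between vertices of $B-w$ and $C-w$. If there are $t$ identifications, then $t+1$ vertices are shared by $B$ and $C$. On each edge that is now doubled, expand the product $\varphi_a\varphi_b$ in the basis. Choosing the constant term deletes the edge.

This gives finitely many terms. Fix one, and let $U$ be its set of isolated nonroot vertices, where a vertex identified with a root counts as a root. Summation over $U$ gives a factor at most $n^{|U|}$. For fixed root indices, each remaining summand is correlated with $O(1)$ others. The expected squared Frobenius norm of the term is thus
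\[
O\big(n^{-v}\,n^{2|U|}\,n^{v+2-t-|U|}\big)=O\big(n^{2+|U|-t}\big).
\]
Terms with $|U|<t$ go into $\Delta$. The term with $t=0$ is $Z^{[B,B_1,\dots,B_\ell]}$.

Suppose that $|U|\ge t\ge1$. Every edge of $B$ or $C$ that meets $U$ was doubled, so $U$ and its neighbors are shared. Hence $U$ has at most one neighbor outside $U$. If $w\notin U$, then (D1) for $B$ gives two such neighbors. So $w\in U$. By (D2), $U$ consists of all vertices of $B$ except the outside neighbor $b$, which must be the outer root of $B$.

In $C$, the vertex $b$ is the last root or separates $w$ from the last root. By (D2), it is the end of some block $B_j$, and $U\cup\{b\}$ is the vertex set of $[B_1,\dots,B_j]$. All edges of this subchain and of $B$ were deleted, so the identification is a label-preserving isomorphism between them. Property (D2) forces $j=1$. There are $\langle h_B,h_{B_1}\rangle$ such isomorphisms, and each contributes $(1+o(1))Z^{[B_2,\dots,B_\ell]}$.
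\end{proof}

\begin{lemma}\label{lem:spectral}
Suppose that $X\lto m+x$, where $m>0$ is a constant and $x\in\cA$ is odd.
\begin{enumerate}[(i)]
\item We have $\nu_X\to\nu_x$ weakly. If $\nu_x$ has no atom in $(0,\infty)$ and $\rk x\ge\alpha$, then $\pi_1(X)\lto m+[x]_\alpha$.
\item Suppose that $X=U\Sigma V^T$ is a singular value decomposition with $r$ columns and that $\rk x=\alpha$. Let $p,q$ be the left and right supports of $x$. If $M\lto f$, then
\[
UU^TM\lto\E f+pf^\circ,\qquad MVV^T\lto\E f+f^\circ q .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: polynomials.} Call $M$ negligible if $\nu_M\to\delta_0$. Singular values satisfy
\[
s_{i+j-1}(M+M')\le s_i(M)+s_j(M'),\qquad s_{i+j-1}(MM')\le s_i(M)s_j(M').
\]
So sums of negligible matrices are negligible. So are $n^{-1/2}MM'$ and $n^{-1/2}M'M$, if $M$ is negligible and $\E\nm{M'}^2=O(1)$.

For an even or odd polynomial $f\in\cA$, write $f\Omega$ as a combination of words, and let $Z^f$ be the same combination of chain matrices. In products and transposes we take the versions whose root types fit. For odd $f$, the row version is the matrix $Z^f$ defined earlier. We have $\E\nm{Z^f}^2=O(1)$ and $(Z^f)^T=Z^{f^*}$. For even $f$ we have $\tr Z^f=n^{3/2}\tau(f)$, since nonempty even chains have zero diagonal. Lemma \ref{lem:series} and induction on the degree of $f$ show that
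\begin{equation}\label{eq:negl}
n^{-1/2}Z^fZ^{f'}-Z^{ff'}\quad\text{is negligible.}
\end{equation}

Let $f$ be odd and $F=(f^*f)^j$. By \eqref{eq:negl}, the symmetric matrices $\sqrt n\,((Z^f)^TZ^f/n)^j$ and $Z^F$ differ by a negligible matrix. Clipping the eigenvalues of $Z^F/\sqrt n$ to $[-T,T]$ changes their average by at most $\nm{Z^F}^2/T$. Hence
\[
\limsup_{n\to\infty}\ \E\Big|\int\min(s^{2j},T)\,d\nu_{Z^f}(s)-\tau(F)\Big|\le C_F/T .
\]
The random measures $\nu_{Z^f}$ are tight. By the last inequality, each of their limits in law almost surely has the even moments of the compactly supported measure $\nu_f$. Thus $\nu_{Z^f}\to\nu_f$. By Lemma \ref{lem:moments}, the second moments converge as well.

Let $\bar Z^f$ be $Z^f$ with its singular values clipped at $(\|f\|_\op+1)\sqrt n$. We have shown that $\nm{\bar Z^f-Z^f}\to0$. A negligible matrix of spectral norm $O(\sqrt n)$ tends to zero in $\nm\cdot$. So for odd polynomials, \eqref{eq:negl} gives
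\begin{equation}\label{eq:triple}
\nm{n^{-1}\bar Z^{f_1}(\bar Z^{f_2})^T\bar Z^{f_3}-\bar Z^{f_1f_2^*f_3}}\to0 .
\end{equation}

\emph{Step 2: centered limits.} Let $M\lto f$ with $\E f=0$. For a Lipschitz function $h$ with $h(0)=0$, let $h[M]$ be obtained by replacing each singular value $s$ by $\sqrt n\,h(s/\sqrt n)$. For $f\in\cA$ with polar decomposition $f=w|f|$, let $h[f]=wh(|f|)$. We claim:
\begin{enumerate}[(a)]
\item $\|M\|_\op=o(n)$.
\item If $W\lto w$ with $w\in\cA$ odd and $\|W\|_\op\le\sqrt n$, then $n^{-1}WW^TM\lto ww^*f$ and $n^{-1}MW^TW\lto fw^*w$.
\item If $f\in\cA$, then $h[M]\lto h[f]$. Taking norms, it follows that $\nu_M\to\nu_f$.
\end{enumerate}
Claim (a) follows by approximating $M$ by matrices $\bar Z^{f'}$. For (b), replace $M$ and then the two factors $W$, one at a time, by such matrices. Choose each accuracy after the spectral norm bounds of the other two factors are fixed, and apply \eqref{eq:triple}.

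For (c), self-adjoint $a,b$ with spectral measures $E_a,E_b$ satisfy
\[
\|h(a)-h(b)\|^2=\iint|h(s)-h(t)|^2\,\tau\big(E_a(ds)E_b(dt)\big),
\]
and the measure on the right is positive. Apply this to self-adjoint dilations and the odd extension of $h$. It shows that $h[\cdot]$ is Lipschitz for $\|\cdot\|$, and likewise for $\nm\cdot$, uniformly in $n$. So we may take $f$ polynomial and $M=\bar Z^f$. Now approximate $h$ uniformly by odd polynomials on a bounded interval and use \eqref{eq:triple}.

\emph{Step 3: the mean.} Let $M=(I-J/n)X(I-J/n)$. It differs from $X-mJ$ by a matrix of rank at most two, whose spectral norm is $o(n)$ by (a). Thus $M\lto x$ and $\nu_X\to\nu_x$. The matrices $J$ and $M$ have orthogonal row spaces and orthogonal column spaces, so $h[mJ+M]=h[mJ]+h[M]$. By (c), $h[X]\lto m+h[x]$ if $h(t)=t$ for large $t$, and $h[X]\lto h[x]$ if $h$ is bounded.

For (i), let $\nu_x((s,\infty))=\alpha$. Take $h=0$ on $[0,s]$, $h(t)=t$ for $t\ge s+\epsilon$, and $h$ affine in between. Since $\nu_X\to\nu_x$ and $r/n\to\alpha$, both $\nm{\pi_1(X)-h[X]}^2$ and $\|[x]_\alpha-h[x]\|^2$ are at most $(s+\epsilon)^2\nu_x((s,s+\epsilon])+o(1)$. Let $\epsilon\to0$.

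For (ii), take $h(t)=\min(t/\epsilon,1)$ and $W=\sqrt n\,UV^T$. Then $\nm{W-h[X]}^2\le\nu_x((0,\epsilon])+o(1)$. Hence $W\lto w$, where $x=w|x|$, $ww^*=p$ and $w^*w=q$. Claim (b) proves (ii) when $\E f=0$. Finally,
\[
m(I-UU^T)J=-(I-UU^T)(X-mJ)
\]
has rank at most one and spectral norm $o(n)$. So $UU^TJ\lto1$, and similarly $JVV^T\lto1$.
\end{proof}

\subsection{The Limit of the Iterates}

To apply Lemma \ref{lem:spectral} repeatedly, we must exclude atoms at the truncation level. We will show that each step introduces a new direction of $\cC$. The next lemma shows that this is enough.

\begin{lemma}\label{lem:atoms}
Let $\cC'$ be a subspace of $\cC$, and let $c\in\cC$ be nonzero and orthogonal to $\cC'$. Let $b\in\cA(\cC')$ be odd and let $e,\tilde e\in\cA(\cC')$ be even projections. Suppose that $y=b+c-ec\tilde e$ satisfies $ey\tilde e=0$. Then:
\begin{enumerate}[(i)]
\item $\nu_y$ has no atom in $(0,\infty)$;
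\item $\rk y\ge1-\tau(\tilde e)$;
\item if $q$ is a projection and both $q$ and $yq$ lie in $\cA(\cC')$, then $yq=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $R$ be the operator on $\cF$ that appends $c/\|c\|^2$ to the right end of a word, and let $\Pi$ be the projection onto $\Omega$. The map $\partial a=aR-Ra$ is a derivation. By \eqref{eq:fock}, it vanishes on $\cA(\cC')$ and $\partial c=\Pi$. Hence
\[
\partial y=\Pi-e\Pi\tilde e,\qquad \partial(y^*)=\Pi-\tilde e\Pi e .
\]
For $a,a'\in\cA$, the operator $a\Pi a'$ has norm $\|a\|\|a'\|$. So $a(\partial y)a'=0$ implies $\|a\|\|a'\|=\|ae\|\|\tilde ea'\|$, and therefore
\begin{equation}\label{eq:zero}
a(\partial y)a'=0,\quad a\ne0,\quad a'\neq0\qquad\Longrightarrow\qquad a=ae,\quad a'=\tilde ea' .
\end{equation}

(i) Suppose that $q=\mathbf 1(|y|=\lambda)\ne0$ for some $\lambda>0$, and put $v=yq/\lambda$. Then $yq=\lambda v$ and $y^*v=\lambda q$, so
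\[
v^*(\partial y)q+q\,\partial(y^*)\,v=(\lambda qRq-\lambda v^*Rv)+(\lambda v^*Rv-\lambda qRq)=0 .
\]
Since $v$ is odd and $q$ is even, the first term on the left has range in the odd part of $\cF$ and the second in the even part. So both vanish. By \eqref{eq:zero}, $\lambda q=v^*yq=v^*ey\tilde eq=0$, a contradiction.

(ii) Let $p$ and $q$ project onto the kernels of $y^*$ and $y$. They have equal traces, and $p(\partial y)q=0$. If $q\ne0$, then \eqref{eq:zero} gives $q\le\tilde e$.

(iii) We have $(\partial y)q=\partial(yq)=0$. If $q\ne0$, then \eqref{eq:zero} with $a=1$ gives $e=1$ and $q=\tilde eq$. Hence $yq=ey\tilde eq=0$.
\end{proof}

\begin{theorem}\label{thm:limit}
Fix any sequence of steps of kinds {\rm(A)}, {\rm(T)} and {\rm(R)}. Then for every $k$,
\[
X_k\lto x_k,\qquad N_k\lto u_k:=(x_k)_-\neq0,
\]
where $x_0=\mu+[z]_\alpha$ and
\begin{equation}\label{eq:recursion}
x_{k+1}=\E x_k+\E u_k+\big[x_k^\circ+u_k^\circ-e_ku_k^\circ\tilde e_k\big]_\alpha .
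\end{equation}
Here $(e_k,\tilde e_k)$ is $(0,0)$, $(p_k^\perp,q_k^\perp)$ or $(1,q_k^\perp)$, respectively, and $p_k,q_k$ are the left and right supports of $x_k^\circ$. Each $x_k^\circ$ is an odd element of $\cA$ of rank $\alpha$, and $\nu_{x_k^\circ}$ has no atom in $(0,\infty)$. In particular,
\[
\|A-X_k\|_F/n\to\|\xi-x_k\|,\qquad \|N_k\|_F/n\to\|u_k\|,\qquad \nu_{X_k}\to\nu_{x_k^\circ}.
\]
\end{theorem}

\begin{proof}
Let $g_j$ be the component of $x_j$ in $\cG$, and let $c_j$ be the component of $u_j$ in $\cC$. Put
\[
\cG_k=\operatorname{span}(g_0,\dots,g_{k-1}),\qquad \cC_k=\operatorname{span}(z,c_0,\dots,c_{k-1}).
\]
We prove the assertions about $X_k$ and $x_k$ by induction, together with the following:
\begin{enumerate}[(a)]
\item $\E x_k\ge\mu$, $x_k^\circ\in\cA(\cC_k)$ and $\cG_k\subset\cA(\cC_k)$;
\item the elements of $\cC_k$ are functions of $\xi$ and the variables in $\cG_k$;
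\item $g_k\notin\cG_k$.
\end{enumerate}
We use that an element of $\cA(\cC_k)$ lies in the Fock space over $\cC_k$, so its component in $\cC$ belongs to $\cC_k$.

For $k=0$, apply Lemma \ref{lem:spectral}(i) to $A\lto\mu+z$. If $g_0=0$, then $[z]_\alpha$ is a multiple of $z$ and has rank $0$ or $1$, which is false. So (a)--(c) hold.

Assume the assertions for $k$. Then $x_k=\E x_k+c'+g_k$ with $c'\in\cC_k$. Hence $\cG_{k+1}\subset\cA(\cC_k)$, and $u_k$ is a function of $\xi$ and $\cG_{k+1}$. An element of $\cG$ orthogonal to $\cG_{k+1}$ is independent of these variables. So
\[
u_k=\E u_k+c_k+g\qquad\text{with } g\in\cG_{k+1},
\]
which gives (b) for $k+1$.

Condition on $\xi$ and $\cG_k$. By (b) and (c), $x_k$ is then a nonconstant affine function of one standard Gaussian variable. Its negative part is nonzero and is not an affine function of that variable. If $c_k$ belonged to $\cC_k$, the last display would make it affine. Hence $c_k\notin\cC_k$. Let $c\neq 0$ be the component of $c_k$ orthogonal to $\cC_k$. Then $u_k^\circ-c\in\cA(\cC_k)$.

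The element $y=x_k^\circ+u_k^\circ-e_ku_k^\circ\tilde e_k$ therefore satisfies the hypotheses of Lemma \ref{lem:atoms} with $\cC'=\cC_k$. So $\nu_y$ has no atom in $(0,\infty)$ and $\rk y\ge\alpha$. By Lemmas \ref{lem:entry} and \ref{lem:spectral}(ii), $N_k\lto u_k$ and $E_kN_k\tilde E_k\lto e_ku_k^\circ\tilde e_k$. Lemma \ref{lem:spectral}(i), applied to \eqref{eq:step}, gives $X_{k+1}\lto x_{k+1}$ and (a) for $k+1$.

Suppose finally that $g_{k+1}\in\cG_{k+1}$. Then $x_{k+1}^\circ=b+tc$ with $b\in\cA(\cC_k)$ and $t\in\R$. If $t\ne0$, Lemma \ref{lem:atoms}(ii) with $e=\tilde e=0$ gives $\rk x_{k+1}^\circ=1$, which is false. If $t=0$, then $q_{k+1}$ and $yq_{k+1}=x_{k+1}^\circ\ne0$ both lie in $\cA(\cC_k)$, contrary to Lemma \ref{lem:atoms}(iii). This proves (c) for $k+1$.
\end{proof}

\subsection{Linear Convergence for Every Rank Ratio}

The next lemma takes the place of the nontangentiality assumption. It assumes no independence between $u$ and $q$.

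\begin{lemma}\label{lem:angle}
Let $u\in\cH$ be a nonnegative random variable, and let $q\in\cA$ be an even projection with $\tau(q)=\alpha$. Then
\[
\|u^\circ q^\perp\|^2\le\Big(1-\frac{\alpha^3}{500\log(e/\alpha)}\Big)\|u\|^2 .
\]
\end{lemma}

\begin{proof}
Let $\|u\|=1$, and write $u=m+c+g$ according to \eqref{eq:split}. Then
\[
\|u^\circ q^\perp\|^2=1-m^2-\|u^\circ q\|^2 .
\]
The modulus of a standard semicircular operator has density at most $2/\pi$, so its $t$-quantile is at least $\pi t/2$. Among projections of trace $\alpha$, $\tau(c^2q)$ is smallest at a bottom spectral projection of $c^2$. Thus
\[
\|cq\|^2\ge\|c\|^2\int_0^\alpha(\pi t/2)^2dt\ge\kappa^2\|c\|^2,\qquad\kappa=0.9\,\alpha^{3/2}.
\]

Write $g=\|g\|\gamma$ with $\gamma\in\cG$ standard Gaussian, and put $T=2\sqrt{\log(4/\kappa)}\ge2$. Since $u\ge0$ and $\E(\gamma-T)_+^2\le e^{-T^2/2}$,
\[
\|g\|=\langle u,\gamma\rangle\le Tm+\|(\gamma-T)_+\|\le Tm+\kappa/4 .
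\]
If $m\le\kappa/(8T)$, then $\|g\|\le3\kappa/8$ and $\|c\|\ge7/8$, so $\|u^\circ q\|\ge\kappa\|c\|-\|g\|\ge\kappa/2$. Hence, whatever the value of $m$,
\[
m^2+\|u^\circ q\|^2\ge\frac{\kappa^2}{64T^2}=\frac{0.81\,\alpha^3}{256\log(4/\kappa)} .
\]
Finally, $\log(4/\kappa)\le\frac32\log(e/\alpha)$.
\end{proof}

\begin{theorem}\label{thm:rate}
Let
\[
\rho=\rho(\alpha)=1-\frac{\alpha^3}{1000\log(e/\alpha)},\qquad C=\frac2{1-\rho}.
\]
For AP and for STAP, and for all fixed $k\le l$, the following hold with high probability:
\begin{enumerate}[(i)]
\item $\|N_{k+1}\|_F\le\rho\|N_k\|_F$;
\item $\|X_l-X_k\|_F\le C\rho^k\|N_0\|_F$ and $\|A-X_k\|_F\le(1+C)\|A-\pi(A)\|_F$;
\item $\dist(X_k,\cM)\le C\rho^k\|N_0\|_F$.
\end{enumerate}
In particular, for fixed $\delta\in(0,1)$, with high probability the test $\|N_k\|_F\le\delta\|A\|_F$ holds for all $k\ge1000\,\alpha^{-3}\log(e/\alpha)\log(1/\delta)$.
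\end{theorem}

\begin{proof}
For a fixed sequence of steps, Theorem \ref{thm:limit} and Lemma \ref{lem:spectral}(ii) give $N_kQ_k^\perp\lto u_k^\circ q_k^\perp$. Since $u_k\ne0$, Lemma \ref{lem:angle} gives $\|u_k^\circ q_k^\perp\|<\rho\|u_k\|$. So $\|N_kQ_k^\perp\|_F\le\rho\|N_k\|_F$ with high probability. The first $k$ steps of STAP follow one of $2^k$ fixed sequences, and a union bound covers them all. Now \eqref{eq:decrease} gives (i), and \eqref{eq:move} gives (ii). The last assertion follows because $\|N_0\|_F\le\|A\|_F$ and, by \eqref{eq:decrease}, $\|N_k\|_F$ never increases.

For (iii), we may again fix the sequence of steps. We use the following observation. Suppose that $Q$ is a projection, $X=XQ$ and $X'=X+X_-Q$. Then
\begin{equation}\label{eq:frozen}
X'=X'Q,\qquad\|X'-X\|_F\le\|X_-\|_F,\qquad\|X'_-\|_F\le\|X_-Q^\perp\|_F .
\end{equation}
Fix $\beta\in(0,\alpha)$ and put $d=\lfloor\beta n\rfloor$. Truncate $X_k$ to rank $r-d-1$, and let $Q$ project onto the retained right singular vectors. The truncation has the limit $x'=\E x_k+[x_k^\circ]_{\alpha-\beta}$. Apply the step \eqref{eq:frozen} to it $j$ times. By Lemmas \ref{lem:entry}, \ref{lem:spectral} and \ref{lem:angle} with $\alpha-\beta$ in place of $\alpha$, the result $X''$ satisfies
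\[
\nm{X''-X_k}\le\|x'-x_k\|+\frac{\|x'_-\|}{1-\rho(\alpha-\beta)}+o(1),\qquad
\nm{X''_-}\le\rho(\alpha-\beta)^j\|x'_-\|+o(1).
\]

By the Kashin--Garnaev--Gluskin theorem \cite[Theorem 1.1]{fpru}, there is a subspace $K\subset\R^n$ of dimension at most $d$ such that $\|v\|_2\le C_\beta n^{-1/2}\|v\|_1$ for all $v\in K^\perp$. Let $Q'$ project onto the sum of the range of $Q$, the space $K$ and the constant vectors. Its rank is at most $r$. A vector $w\ge0$ satisfies $\|w\|_1\le\sqrt n\|Q'w\|_2$, so
\[
\|w-Q'w\|_2\le C_\beta n^{-1/2}\big(\|w\|_1+\|Q'w\|_1\big)\le2C_\beta\|Q'w\|_2 .
\]
Thus $\|w-Q'w\|_2\le\rho_\beta\|w\|_2$ for all $w\ge0$, where $\rho_\beta<1$ does not depend on $n$. The iteration \eqref{eq:frozen} with $Q'$, started at $X''$, therefore converges to a point of $\cM$ within $\|X''_-\|_F/(1-\rho_\beta)$ of $X''$.

Let $j\to\infty$ and then $\beta\to0$, so that $x'\to x_k$. This gives $\dist(X_k,\cM)/n\le\|u_k\|/(1-\rho)+o(1)$. Hence $\dist(X_k,\cM)\le C\|N_k\|_F$ with high probability, and (iii) follows from (i).
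\end{proof}

\subsection{The Sharp Rate for Small Rank Ratios}

Put $\theta=(1-\alpha)^2$ and $\omega=\|[z]_\alpha\|^2\le4\alpha$. Since $\langle[z]_\alpha,z\rangle=\omega$, the random variable $x_0$ is
\begin{equation}\label{eq:x0}
x_0=\mu+\omega z+\sqrt{\omega(1-\omega)}\,\gamma,
\end{equation}
where $\gamma$ is standard Gaussian and independent of $z$.

In this subsection $\E\xi^4<\infty$ and $\alpha$ is small. The symbol $O_*(t)$ denotes a number, or an element of $\cF$ or $\cH$, of size at most $C_1e^{-c_1/\alpha}t$. The constants $C_1,c_1>0$ may change from line to line, but depend only on the law of $\xi$. In particular they do not depend on $k$, and powers of $1/\alpha$ are absorbed. As $z\ge-\mu$, \eqref{eq:x0} gives
\begin{equation}\label{eq:small}
\mathbb P(x_0<\mu/2)=O_*(1),\qquad\|u_0\|=O_*(1).
\end{equation}
The operator $x_0^\circ=zp_0$ is self-adjoint, so $q_0=p_0$. For small $\alpha$, $|z|\ge1$ on the range of $p_0$.

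For $a\in\cA$, let $s_t(a)$, $0\le t<1$, be the decreasing singular value function, and let $\|a\|_*=\tau(|a|)$. We use the inequalities \cite{fk}
\[
s_{t+t'}(a+b)\le s_t(a)+s_{t'}(b),\qquad s_t(bab')\le\|b\|_\op\|b'\|_\op s_t(a),\qquad\|ab\|_*\le\|a\|\|b\| .
\]
Splitting the integral of $s_t(a)$ at $t=\beta$ shows that
\begin{equation}\label{eq:lowrank}
\rk(a-b)\le\beta\qquad\Longrightarrow\qquad\|a\|_*\le\sqrt\beta\,\|a\|+\|b\|_* .
\end{equation}
If $c\in\cC$ is orthogonal to $z$ and $a,b\in\cA(\R z)$, then \eqref{eq:fock} gives
\begin{equation}\label{eq:free}
acb\,\Omega=a\Omega\otimes c\otimes b\Omega,\qquad\tau(acbc)=\tau(a)\tau(b)\|c\|^2 .
\end{equation}

\begin{lemma}\label{lem:onestep}
Let $\hat c_k$ be the projection of $u_k$ onto $\cC\ominus\R z$, and let $\epsilon_k=\|u_k\|$. For small $\alpha$, both AP and TAP satisfy, for all $k$,
\begin{gather}
u_k=\hat c_k+O_*(\epsilon_k),\qquad p_k=p_0+O_*(1),\qquad q_k=p_0+O_*(1),\label{eq:os1}\\
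x_{k+1}=x_k+u_k-p_0^\perp\hat c_kp_0^\perp+O_*(\epsilon_k),\label{eq:os2}\\
u_{k+1}=\theta u_k+O_*(\epsilon_k).\label{eq:os3}
\end{gather}
\end{lemma}

\begin{proof}
We prove the three statements assuming that $\epsilon_j\le(1-\alpha)^j\epsilon_0$ for $j\le k$. Since $\theta+O_*(1)\le1-\alpha$ for small $\alpha$, \eqref{eq:os3} then extends the assumption to $k+1$. Write $\epsilon=\epsilon_k$. By \eqref{eq:move}, $\|x_{j+1}-x_j\|\le2\epsilon_j$. So $x_j=x_0+O_*(1)$ for $j\le k+1$.

\emph{Proof of \eqref{eq:os1}.} By \eqref{eq:small} and Chebyshev's inequality, the event $S=\{x_k<0\}\cup\{x_{k+1}<0\}$ has probability $O_*(1)$. A random variable $f\in\R\oplus\R z\oplus\cG$ has fourth moment at most a constant times $\|f\|^4$. By H\"older's inequality,
\begin{equation}\label{eq:sparse}
\text{the restriction of such an $f$ to $S$ is } O_*(\|f\|).
\end{equation}
Since $u_k$ vanishes outside $S$, its projection onto $\R\oplus\R z\oplus\cG$ is $O_*(\epsilon)$. Next, for $j\le k+1$,
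\[
\|p_0q_j^\perp\|\le\|x_0^\circ q_j^\perp\|=\|(x_0^\circ-x_j^\circ)q_j^\perp\|=O_*(1).
\]
The projections $q_j$ and $p_0$ have equal traces, so $\|q_j-p_0\|^2=2\|p_0q_j^\perp\|^2$. The same argument applies to $p_j$.

\emph{Proof of \eqref{eq:os2}.} Write $x=x_k^\circ$, $h=u_k^\circ-e_ku_k^\circ\tilde e_k$, $p=p_{k+1}$ and $q=q_{k+1}$. By \eqref{eq:recursion},
\begin{equation}\label{eq:expand}
x_{k+1}^\circ=x+h-p^\perp hq^\perp-a,\qquad a=p^\perp xq^\perp .
\end{equation}
By \eqref{eq:os1} and $\|\hat c_k\|_\op\le2\epsilon$, the element $h$ is within $O_*(\epsilon)$ of an element of operator norm at most $4\epsilon$. The estimates for the supports therefore give, for both methods,
\[
h-p^\perp hq^\perp=h-p_k^\perp hq_k^\perp+O_*(\epsilon)=u_k^\circ-p_k^\perp u_k^\circ q_k^\perp+O_*(\epsilon)=u_k^\circ-p_0^\perp\hat c_kp_0^\perp+O_*(\epsilon).
\]
It remains to show that $a=O_*(\epsilon)$.

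Let $D=x-x_{k+1}^\circ$. Then $\|D\|\le2\epsilon$, $p^\perp x=p^\perp D$ and $xq^\perp=Dq^\perp$. In particular $\|a\|\le2\epsilon$. Let $\bar x=x\mathbf 1(|x|\ge1/2)$, and let $\bar x^\dagger$ be its pseudoinverse. Since $\bar x=x\bar x^\dagger x$,
\[
\|p^\perp\bar xq^\perp\|_*=\|p^\perp D\bar x^\dagger Dq^\perp\|_*\le8\epsilon^2 .
\]
Put $\beta=\rk(x-\bar x)$. As $s_t(x_0^\circ)\ge1$ for $t<\alpha$ and $s_{\alpha-\beta}(x)\le1/2$, we have $s_t(x_0^\circ-x)\ge1/2$ for $t<\beta$. Hence $\beta\le4\|x_0^\circ-x\|^2=O_*(1)$, and \eqref{eq:lowrank} gives $\|a\|_*=O_*(\epsilon)$.

On the other hand, $a=p^\perp(x+h)q^\perp-p^\perp hq^\perp$. The first term is the part of $x+h$ discarded by the truncation, so its singular values are $s_{\alpha+t}(x+h)\le s_t(h)$. Those of the second term are also at most $s_t(h)$. Hence $a$ is within $O_*(\epsilon)$ of an element of operator norm at most $8\epsilon$. It follows that
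\[
\|a\|^2\le8\epsilon\|a\|_*+O_*(\epsilon)\|a\|=O_*(\epsilon^2).
\]
Inserting this in \eqref{eq:expand} and adding the means proves \eqref{eq:os2}.

\emph{Proof of \eqref{eq:os3}.} By \eqref{eq:free}, $p_0^\perp\hat c_kp_0^\perp=\theta\hat c_k+g$ with $g\in\cG$ and $\|g\|\le\epsilon$. So
\[
x_{k+1}=x_k+(1-\theta)u_k-g+O_*(\epsilon).
\]
Restrict this identity of random variables to $S$, where $g$ is $O_*(\epsilon)$ by \eqref{eq:sparse}, and take negative parts. The negative part of $x_k+(1-\theta)u_k$ is $\theta u_k$, and both $u_k$ and $u_{k+1}$ vanish outside $S$.
\end{proof}

\begin{theorem}\label{thm:sharp}
Suppose that $\E\xi^4<\infty$. There are $\alpha_0,c>0$, depending only on the law of $\xi$, with the following property. Let $\alpha\le\alpha_0$, $\theta=(1-\alpha)^2$ and $\eta=e^{-c/\alpha}$. For AP and for the unmodified TAP, and for every fixed $k$, with high probability:
\begin{enumerate}[(i)]
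\item $\|N_{k+1}-\theta N_k\|_F\le\eta\|N_k\|_F$;
\item $\|X_k^{\rm TAP}-X_k^{\rm AP}\|_F\le\eta\|N_0\|_F$ and $X_k^{\rm STAP}=X_k^{\rm TAP}$;
\item $\|X_k-\pi(A)\|_F\le\eta\|A-\pi(A)\|_F$ for every global minimizer $\pi(A)$;
\item $\displaystyle\Big|\,\|A-X_k\|_F^2-\|A-X_0\|_F^2-\frac{(1-\theta^k)^2}{1-\theta}\|N_0\|_F^2\Big|\le\eta\|N_0\|_F^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem \ref{thm:limit} and \eqref{eq:inner}, estimates in $\cH$ pass to the matrices. So (i) follows from \eqref{eq:os3}.

(ii) Iterating \eqref{eq:os3} gives $u_k=\theta^ku_0+O_*(k(1-\alpha)^{k-1}\epsilon_0)$. Summing \eqref{eq:os2}, we obtain for both methods
\begin{equation}\label{eq:path}
x_k=x_0+\hat D+O_*(\epsilon_0),\qquad \hat D=a_k(\hat c_0-p_0^\perp\hat c_0p_0^\perp),\qquad a_k=\frac{1-\theta^k}{1-\theta}\le\frac1\alpha .
\end{equation}
This proves the first claim. Along the TAP trajectory, the squared distances from $Y_k$ to the results of (T) and (R), divided by $n^2$, tend to $\|x_k+u_k-x_{k+1}\|^2$ and $\|u_k^\circ q_k^\perp\|^2$. By Lemma \ref{lem:onestep} and \eqref{eq:free}, these equal $(\theta+O_*(1))\epsilon_k^2$ and $(1-\alpha+O_*(1))\epsilon_k^2$. So STAP chooses (T).

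(iii) We have $\nm{A-X_0}^2\to1-\omega$. By Theorem \ref{thm:rate}(iii) and \eqref{eq:small}, $\dist(X_0,\cM)=O_*(n)$. Hence
\[
\Gamma:=\|A-\pi(A)\|_F^2-\|A-X_0\|_F^2=O_*(n^2).
\]
Let $s_i$ and $v_i$ be the singular values and right singular vectors of $A$. Choose a projection $Q$ of rank $r$ with $\pi(A)Q=\pi(A)$, and put $w_i=\|(Q-Q_0)v_i\|_2^2\le1$. Equality of the ranks gives $\sum_{i\le r}w_i=\sum_{i>r}w_i$. Therefore
\[
\Gamma=\|AQ-\pi(A)\|_F^2+\sum_i|s_i^2-s_r^2|\,w_i,\qquad\|AQ-X_0\|_F^2=\sum_is_i^2w_i .
\]
Fix $t\in(0,1)$. Since $\nu_A\to\nu_z$, with high probability $n\le s_r^2\le5n$, and only $O(tn)$ indices satisfy $|s_i^2-s_r^2|<tn$. These contribute $O(tn^2)$ to the last sum. The other indices contribute at most $(1+5/t)\Gamma$. Taking $t=e^{-c_2/\alpha}$ with $c_2$ small gives $\|\pi(A)-X_0\|_F=O_*(n)$. Also $\|X_k-X_0\|_F=O_*(n)$ and $\|A-\pi(A)\|_F\ge n/2$. This proves (iii).

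(iv) Let $D=x_k^\circ-x_0^\circ$. Subscripts $1$ and $2$ will denote the corners of an operator with respect to $p_0$ and $p_0^\perp$. Since $\xi-x_0=zp_0^\perp$,
\[
\|\xi-x_k\|^2=\|\xi-x_0\|^2+\|x_k-x_0\|^2-2\tau(zD_{22}).
\]
By \eqref{eq:path} and \eqref{eq:free}, $\|x_k-x_0\|^2=a_k^2(1-\theta)\epsilon_0^2+O_*(\epsilon_0^2)$. It remains to show that $\tau(zD_{22})=O_*(\epsilon_0^2)$.

Split $D-\hat D=D'+D''$, where $D''$ carries the singular values larger than $1/4$. Then $\|D'\|=O_*(\epsilon_0)$, $\|D'\|_\op\le1/4$ and $\beta:=\rk D''=O_*(\epsilon_0^2)$. Also $\|\hat D\|_\op\le4\epsilon_0/\alpha\le1/4$. The element $y=x_0^\circ+\hat D+D'=x_k^\circ-D''$ has rank at most $\alpha+\beta$. Its corner $y_{11}$ is invertible on the range of $p_0$, with $\|y_{11}^{-1}\|_\op\le2$. So the Schur complement $y_{22}-y_{21}y_{11}^{-1}y_{12}$ has rank at most $\beta$.

Let $b$ be the pseudoinverse of $zp_0$, and put
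\[
L=\hat D_{21}b\hat D_{12}=a_k^2\,p_0^\perp\hat c_0b\hat c_0p_0^\perp .
\]
We have $\|y_{11}^{-1}-b\|\le2\|\hat D+D'\|=O_*(1)$. Replacing $y_{21}$, $y_{12}$ and then $y_{11}^{-1}$ gives $\|y_{21}y_{11}^{-1}y_{12}-L\|_*=O_*(\epsilon_0^2)$. The element $D_{22}-L$ has norm $O(\epsilon_0/\alpha)$, and differs from $y_{21}y_{11}^{-1}y_{12}-L$ by an element of rank at most $2\beta$. By \eqref{eq:lowrank}, $\|D_{22}-L\|_*=O_*(\epsilon_0^2)$. Finally, \eqref{eq:free} gives
\[
\tau(zL)=a_k^2\,\tau(zp_0^\perp)\,\tau(b)\,\|\hat c_0\|^2=0,
\]
because odd elements have trace zero. Since $\|z\|_\op=2$, the proof is complete.
\end{proof}

\section{Numerical Examples}\label{sec:num}

We ran no new experiments. Instead we evaluate the formulas of Theorem \ref{thm:sharp} for the matrices in Table 1 of \cite{sn2}. Our proof does not give a numerical value of $\alpha_0$, so the comparison is only an illustration.

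For uniform entries scaled to variance one, $\mu=\sqrt3$. If $t\in(0,\pi)$ solves $t-\sin t=\pi\alpha$, then integration of the semicircle law gives $\omega=(t-\sin t\cos t)/\pi$. Dropping $\eta$ in Theorem \ref{thm:sharp}(iv) and letting $k\to\infty$ predicts
\[
\frac{\|A-X_k\|_F}{\|A\|_F}\approx\frac12\Big(1-\omega+\frac{\|u_0\|^2}{2\alpha-\alpha^2}\Big)^{1/2},
\]
where $u_0$ is the negative part of the random variable \eqref{eq:x0}. The values are listed in Table \ref{tab}. They are within about $10^{-4}$ of the reported residuals. The predicted rate improves as $\alpha$ grows, which is consistent with the decrease of the reported running times.

\begin{table}[h]
\centering
\caption{Predicted values and the results reported in \cite{sn2} for $n=800$.}\label{tab}
\medskip
\begin{tabular}{|l||c|c|c|}
\hline
$\alpha=r/n$ & $0.05$ & $0.1$ & $0.2$\\
\hline
Predicted relative residual & 0.4549 & 0.4143 & 0.3411\\
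Reported relative residual (TAP and AP) & 0.4550 & 0.4144 & 0.3412\\
\hline
Predicted rate $(1-\alpha)^2$ & 0.9025 & 0.81 & 0.64\\
Reported time of AP (seconds) & 15.84 & 9.55 & 7.11\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:concl}

For random matrices and ranks proportional to the dimension, the iterates of AP and TAP have exact limits. AP and safeguarded TAP converge linearly from the truncated singular value decomposition, with a bound on the rate that depends neither on the dimension nor on the entry distribution. No spectral gap, closeness to the intersection or nontangentiality is assumed. For small rank ratios, we also obtained the sharp rate, the residual and the closeness to the global minimizer for the original TAP method.

Two questions remain. For $\alpha>\alpha_0$, we determine the iterates of the unmodified TAP but prove a linear rate only with the safeguard. Also, we fix the number of iterations before letting $n$ grow. Treating tolerances that shrink like a power of $n$ would require control of order $\log n$ iterations.

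\begin{thebibliography}{99}

\bibitem{amp} K. Ahn, D. Medarametla and A. Potechin, {\em Graph matrices: norm bounds and applications}, arXiv:1604.03423.

\bibitem{ac} F. Andersson and M. Carlsson, {\em Alternating projections on nontangential manifolds}, Constr. Approx. 38 (2013) 489--525.

\bibitem{bm} M. Bayati and A. Montanari, {\em The dynamics of message passing on dense graphs, with applications to compressed sensing}, IEEE Trans. Inform. Theory 57 (2011) 764--785.

\bibitem{bp} L. Benigni and S. P\'ech\'e, {\em Eigenvalue distribution of some nonlinear models of random matrices}, Electron. J. Probab. 26 (2021).

\bibitem{bud} S. Budzinskiy, {\em Quasioptimal alternating projections and their use in low-rank approximation of matrices and tensors}, arXiv:2308.16097.

\bibitem{cs} I. Charlesworth and D. Shlyakhtenko, {\em Free entropy dimension and regularity of non-commutative polynomials}, J. Funct. Anal. 271 (2016) 2274--2292.

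\bibitem{chh} S. Chen, Y. He and W. Huang, {\em Retractions by alternating projections}, arXiv:2605.17384.

\bibitem{fk} T. Fack and H. Kosaki, {\em Generalized $s$-numbers of $\tau$-measurable operators}, Pacific J. Math. 123 (1986) 269--300.

\bibitem{fpru} S. Foucart, A. Pajor, H. Rauhut and T. Ullrich, {\em The Gelfand widths of $\ell_p$-balls for $0<p\le1$}, J. Complexity 26 (2010) 629--640.

\bibitem{janson} S. Janson, Gaussian Hilbert Spaces, Cambridge University Press, 1997.

\bibitem{jp} C. Jones and L. Pesenti, {\em Fourier analysis of iterative algorithms}, arXiv:2404.07881.

\bibitem{llm} A. Lewis, D. Luke and J. Malick, {\em Local linear convergence for alternating and averaged nonconvex projections}, Found. Comput. Math. 9 (2009) 485--513.

\bibitem{lm} A. Lewis and J. Malick, {\em Alternating projections on manifolds}, Math. Oper. Res. 33 (2008) 216--234.

\bibitem{msw} T. Mai, R. Speicher and M. Weber, {\em Absence of algebraic relations and of zero divisors under the assumption of full non-microstates free entropy dimension}, Adv. Math. 304 (2017) 1080--1107.

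\bibitem{male} C. Male, {\em Traffic distributions and independence: permutation invariant random matrices and the three notions of independence}, Mem. Amer. Math. Soc. 267 (2020).

\bibitem{mb} S. Matveev and S. Budzinskiy, {\em Sketching for low-rank nonnegative matrix approximation: numerical study}, arXiv:2201.11154.

\bibitem{pw} J. Pennington and P. Worah, {\em Nonlinear random matrix theory for deep learning}, Advances in Neural Information Processing Systems 30, 2017.

\bibitem{sn1} G. Song and M. Ng, {\em Nonnegative low rank matrix approximation for nonnegative matrices}, arXiv:1912.06836.

\bibitem{sn2} G. Song and M. Ng, {\em Fast alternating projections on manifolds based on tangent spaces}, arXiv:2003.10324.

\bibitem{snj} G. Song, M. Ng and T. Jiang, {\em Tangent space based alternating projections for nonnegative low rank matrix approximation}, arXiv:2009.03998.

\bibitem{sw} R. Speicher and A. Wendel, {\em Entrywise application of non-linear functions on orthogonally invariant matrices}, preprint, 2024.

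\bibitem{vandaele} A. Vandaele, {\em Strong NP-hardness of rank-2 nonnegative matrix factorization}, arXiv:2610.21874.

\bibitem{vdn} D. Voiculescu, K. Dykema and A. Nica, Free Random Variables, American Mathematical Society, 1992.

\bibitem{wu} Y. Wu, S. Becker, J. Qiu and X. Zhang, {\em Nonnegative low-rank matrix correction under an orthogonality constraint in conservative Vlasov simulations}, arXiv:2607.26272.

\bibitem{zc} D. Zheng and S. Chen, {\em Polynomial acceleration of alternating projections: Chebyshev acceleration, convergence rates, and retractions}, arXiv:2610.06150.

\end{thebibliography}
\end{document}
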